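\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title[The convergence exponent of the utopia point scheme]
{The sharp convergence exponent of the utopia point scheme for robust vector polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han, Jiao, Lee and Yin combine utopia point scalarization with ``joint+marginal'' relaxations, and show that iterated limits of the computed points are properly robust Pareto solutions. We prove that, under weaker assumptions, their scheme converges at a polynomial rate, uniformly over the Pareto front. Suppose that the points which are feasible with margin $t$ and lose $O(t^\beta)$ in the objectives have volume at least $ct^\theta$. Then the best of the first $k$ levels has error $O(k^{-\beta\alpha})$ for every $\alpha<\min\{1,3/(\theta+1)\}$. This exponent is optimal for all $0<\beta\le1$ and $\theta\ge1$. With a vanishing feasibility tolerance, the scheme converges without any regularity of the feasible set.
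\end{abstract}

\maketitle

\section{Introduction}

A robust vector optimization problem has several objectives, and each objective and constraint is evaluated at its worst case \cite{KL}. Even for polynomial data, the worst-case functions are in general nonsmooth and nonconvex. Han, Jiao, Lee and Yin \cite{HJLY} replace them by the polynomial bounds of Lasserre's ``joint+marginal'' method \cite{L10,L11}, and then minimize a weighted distance to a utopia point. Their convergence theorem gives no rate. The related schemes of \cite{L11,MHL,GJ} also come with asymptotic guarantees.

The quantitative results known to us concern optimal values of the relaxations. Zhu, Oster and Khoo \cite{ZOK} bound the $L_1$ error of a trigonometric joint+marginal hierarchy by $O(r^{-1}\log r)$. Optimal degree bounds for Putinar's theorem were recently given in \cite{ZG} and announced in \cite{TB}. The utopia point scheme, however, needs all the polynomial bounds to be accurate at one common point near a Pareto solution. So one has to know where the $L_1$ error is located, and this is what we study.

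\subsection{Problem formulations and solution concepts}
Let $X=\{\tilde h\ge0\}\subset\R^n$, $\U=\{\hat h\ge0\}$ and $\V=\{\bar h\ge0\}$, where $\tilde h,\hat h,\bar h$ are tuples of polynomials. Given polynomials $f_1,\dots,f_l$ and $g_1,\dots,g_m$, put
\[
F_i(x)=\max_{u\in\U}f_i(x,u),\qquad G_j(x)=\min_{v\in\V}g_j(x,v),\qquad G=\min_jG_j .
\]
The problem is
\begin{equation}\label{RV}
\min\ F(x)=(F_1(x),\dots,F_l(x))\quad\text{over }\ \Omega=\{x\in X: G(x)\ge0\}.\tag{RVPOP}
\end{equation}
Its efficient points are the \emph{robust Pareto solutions}. Those with bounded trade-offs, in the sense of Geoffrion, are the \emph{properly robust Pareto solutions}. The following assumption is in force throughout.
\begin{framed}
\noindent\textbf{(H1)} The sets $\Omega,\U,\V$ are nonempty. Each of $\tilde h,\hat h,\bar h$ generates an Archimedean quadratic module. The set $X$ is convex with nonempty interior, for instance a box or an ellipsoid.
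\end{framed}

\subsection{The utopia point method scheme}
Write $\Q_D(h)$ for the set of sums $\sigma_0+\sum_k\sigma_kh_k$ in which the $\sigma_k$ are sums of squares (SOS) and every term has degree at most $D$. At level $r\ge r_0$, the polynomial $F_i^r$ is a feasible point, optimal up to $\eta_r\ge0$, of the semidefinite program
\begin{equation}\label{SDP}
\inf\Big\{\int_XP\,dx:\ P\in\R[x]_{d(r)},\ P-f_i\in\Q_{D(r)}(\tilde h,\hat h)\Big\}.
\end{equation}
The polynomial $-G_j^r$ is obtained in the same way from $-g_j$ and $\bar h$. The integers $d(r)$ and $D(r)$ are strictly increasing in $r$ and satisfy $r\le d(r)\le D(r)$. They may differ from one function to another. On $X$ we have $F_i^r\ge F_i$ and $G_j^r\le G_j$. Set
\[
\Omega^r(\tau)=\{x\in X: G_j^r(x)\ge-\tau\ \text{for all }j\},\qquad\text{so that }\Omega^r(0)\subseteq\Omega .
\]

Fix a utopia point $y^U$, that is, $y_i^U<\min_\Omega F_i$ for all $i$. For positive weights $\lambda_i$ with sum $1$ and for $p\in[1,\infty]$, let
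\[
\Gamma_{\lambda,p}(y)=\big\|(\lambda_i(y_i-y^U_i))_{i}\big\|_p,\qquad \Gamma^*_{\lambda,p}=\min_{x\in\Omega}\Gamma_{\lambda,p}(F(x)),
\]
and let $\mathcal S(\lambda,p)$ be the set of minimizers. For $p<\infty$ it consists of properly robust Pareto solutions \cite[Theorem 4.25]{E}. The scheme of \cite{HJLY} minimizes $\Gamma_{\lambda,p}(F^r(x))$ over $\Omega^r(0)$.

The main result of \cite{HJLY} (Theorems 4.2--4.5 there, and the inclusions deduced from them) assumes that $\Omega$ is the closure of its interior and that no set $\{G_j=0\}$ has an interior point in $X$. One first sends the degrees of the objectives to infinity, keeping the best level so far, and then the degrees of the constraints. The conclusion is that the limit points lie in $\mathcal S(\lambda,p)$.

We measure the error at $x^*\in\Omega$ by
\[
\Delta_r(x^*;\tau)=\min_{x\in\Omega^r(\tau)}\ \max_i\,\big(F_i^r(x)-F_i(x^*)\big)\qquad(\min\emptyset=+\infty).
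\]
This quantity controls all scalarizations at once. Its decay depends on two exponents.

\begin{definition}\label{type}
Let $0<\beta\le1$ and $\theta\ge1$. The problem has \emph{type $(\beta,\theta)$} if there are $c,C,t_0>0$ such that, for all $x^*\in\Omega$ and $0<t\le t_0$, the set
\[
S(x^*,t)=\{x\in X: G(x)\ge t,\ F_i(x)\le F_i(x^*)+Ct^\beta\ \text{for all }i\}
\]
has volume at least $ct^\theta$. We write $\alpha^*(\theta)=\min\{1,3/(\theta+1)\}$.
\end{definition}

The assumptions of \cite{HJLY} imply type $(\beta,n)$ for some $\beta$, and a Mangasarian--Fromovitz condition implies type $(1,n)$; see Lemma~\ref{types}.

\subsection{Contributions}
\begin{itemize}
\item[(i)] For type $(\beta,\theta)$, the best of the first $k$ levels has error $O(k^{-\beta\alpha})$ for every $\alpha<\alpha^*(\theta)$, uniformly in $x^*$, $\lambda$ and $p$ (Theorem~\ref{main}). For comparison, an $L_1$ error of order $r^{-a}$ yields by itself the exponent $\beta a/(\theta+1)$. The bound of \cite{ZOK} has $a=1$, and Lemma~\ref{W} has $a=2$, up to logarithms. The numerator $3$ comes from comparing the optimal polynomials of different levels.
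\item[(ii)] The iterated limit of \cite{HJLY} becomes a joint limit, with no selection of levels (Theorem~\ref{every}). With a vanishing tolerance $\tau$, both regularity assumptions of \cite{HJLY} can be dropped (Theorem~\ref{main}(b)).
\item[(iii)] The exponent $\beta\alpha^*(\theta)$ is optimal for every $(\beta,\theta)$, even when the programs \eqref{SDP} have unique solutions and are solved exactly (Theorem~\ref{sharp}). The examples also show that joint+marginal polynomials can tend to infinity at an interior point of $X$.
\end{itemize}

Section~\ref{s2} collects tools. Section~\ref{s3} localizes the joint+marginal error, and Section~\ref{s4} derives the convergence theorems. Section~\ref{s5} gives the examples, and Section~\ref{s6} lists what remains open.

\section{Preliminaries}\label{s2}

Positive constants $c,C$ may depend on the data and on fixed exponents, but not on the level. In Sections~\ref{s2}--\ref{s4} we rescale so that $X\subset(-1,1)^n$, and put $I=[-1,1]^n$ and $B=[-3,3]^n$. The functions $F_i,G_j$ are semialgebraic. Let $L$ be a common Lipschitz constant for them on $B$, in the maximum norm. The Euclidean norm is $|\cdot|$.

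We use the following effective form of Putinar's theorem.

\begin{lemma}[{\cite[Theorem 1.1]{ZG}}]\label{put}
Let $h$ generate an Archimedean quadratic module, with $\{h\ge0\}\neq\emptyset$. Let $\mathcal B$ be a set of polynomials with bounded degrees and coefficients. There is $C$ such that, for $0<\delta\le1$, every $w\in\mathcal B$ with $w\ge\delta$ on $\{h\ge0\}$ lies in $\Q_D(h)$ for some $D\le C\delta^{-1/2}\log^2(2/\delta)$.
\end{lemma}

The next lemma is a standard way to absorb small remainders.

\begin{lemma}\label{abs}
For each $g\in\R[x,u]$ there is $C$ with the following property. If $w=w_1(x_1)\cdots w_n(x_n)$ has degree at most $s$, and $|w_i|\le1$ on $[-1,1]$ for all $i$, then $C\pm wg\in\Q_{2s+C}(\tilde h,\hat h)$.
\end{lemma}

\begin{proof}
By Putinar's theorem, $1-x_i^2$ and $M-g^2$ lie in $\Q_C$ for some $M$ and $C$. By the Markov--Luk\'acs theorem, $1-w_i^2\in\Q_{2\deg w_i}(1-x_i^2)$. Hence $1-w^2=\sum_i(w_1\cdots w_{i-1})^2(1-w_i^2)$ lies in $\Q_{2s+C}$. Finally, $1+M\pm2wg=(w\pm g)^2+(1-w^2)+(M-g^2)$.
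\end{proof}

For nonempty $S\subseteq X$ and $0<\rho\le3$, let $S^\rho=S+[-\rho,\rho]^n$. Take a maximal subset of $S$ that is $2\rho$-separated in the maximum norm. The cubes of side $2\rho$ about its points have disjoint interiors, and those of side $6\rho$ cover $S^\rho$. By convexity, $X$ contains a fixed fraction of each cube. Therefore $S^\rho$ is covered by at most $\vol(S^\rho)/\rho^n$ cubes of side $6\rho$, and
\begin{equation}\label{doub}
\vol(S^{3\rho})\le C\vol(S^\rho),\qquad \vol(S^\rho)\le C\vol(X\cap S^\rho).
\end{equation}

Let $\mathcal F$ consist of the singletons of $X$ and the nonempty sets $\{x\in X:G(x)\ge t,\ F(x)\le y\}$, where $t\in\R$ and $y\in\R^l$. The following estimate uses Vitushkin's method of counting cubes; see \cite{YC}.

\begin{lemma}\label{tube}
If $S\in\mathcal F$ and $0<\delta\le\rho\le3$, then $\vol(S^\rho)\le C\rho\,\big(\rho+\vol(S^\delta)/\delta\big)$.
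\end{lemma}

\begin{proof}
The intersections of members of $\mathcal F$ with affine subspaces form a semialgebraic family, so they have a bounded number of connected components.

Take a randomly translated grid of mesh $\rho$. For each grid cube that meets $S$, choose a face of the least dimension $j\ge1$ that meets $S$. If $j\ge2$, the relative interior of this face contains a component of the intersection of $S$ with a $j$-plane of the grid. Only $O(\rho^{j-n})$ such planes meet $I$, so there are $O(\rho^{2-n})$ faces of this kind. The expected number of edges that meet $S$ is
\[
\rho^{-n}\sum_{i=1}^n\vol\big(S+[0,\rho]\mathbf e_i\big)\le n\rho^{-n}\lceil\rho/\delta\rceil\vol(S^\delta).
\]
Each face belongs to at most $2^n$ cubes, and $\vol(S^\rho)$ is at most $(3\rho)^n$ times the number of cubes that meet $S$.
\end{proof}

\section{Localization for the ``joint+marginal'' relaxation method}\label{s3}

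In this section $f$ is one of the polynomials $f_i$ or $-g_j$, and $F$ is its maximum over the uncertainty set, which we call $\U$. We write $P_r$ for the polynomial computed at level $r$, and $e_r=P_r-F$. Thus $e_r\ge0$ on $X$.

We first construct one good feasible polynomial by the polynomial kernel method; compare \cite{FF,GKV,ZOK}. Fix an integer $q\ge2$. With $T_{2s+1}$ the Chebyshev polynomial, define the Jackson-type kernel
\[
\kappa_s(t)=c_s\big(T_{2s+1}(t/4)/t\big)^{2q},\qquad\int_{-4}^4\kappa_s\,dt=1 .
\]
It is even, it is a square, and it has degree $4qs$. Since $|T_{2s+1}(t)|=|\sin((2s+1)\arcsin t)|$, we have
\begin{equation}\label{decay}
\kappa_s(t)\le Cs(1+s|t|)^{-2q}\qquad(|t|\le4).
\end{equation}
Let $K_s(z)=\prod_i\kappa_s(z_i)$ and $\K_sH(x)=\int_BK_s(x-y)H(y)\,dy$. In finite dimensions, an integral of elements of a convex cone lies in that cone. So if $H\ge0$, then $\K_sH$ is SOS of degree at most $4qns$.

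Write $\nabla_z^2H(x)=H(x+z)+H(x-z)-2H(x)$. For $x\in I$, evenness and \eqref{decay} give
\begin{equation}\label{second}
\K_sH(x)-H(x)=\frac12\int_{[-2,2]^n}K_s(z)\,\nabla_z^2H(x)\,dz+O\big(s^{-3}\sup\nolimits_B|H|\big).
\end{equation}
Moreover $\int_{[-2,2]^n}K_s(z)|z|^2dz\le Cs^{-2}$.

\begin{lemma}\label{W}
Let $\varepsilon_r=r^{-2}\log^4r$. For large $r$ there is $W_r\in\R[x]_r$ such that $W_r-f\in\Q_r(\tilde h,\hat h)$ and
\[
\int_{X\cap S^\rho}(W_r-F)\,dx\le C\varepsilon_r\,\frac{\vol(S^\rho)}{\rho}\qquad(\emptyset\ne S\subseteq X,\ 0<\rho\le3).
\]
In particular, $\int_Xe_r\,dx\le C\varepsilon_r+\eta_r$.
\end{lemma}

\begin{proof}
Let $s=\lfloor r/(16qn)\rfloor$. By Lemma~\ref{put} there is $C_1$ such that $F(y)+C_1\varepsilon_r-f(y,\cdot)\in\Q_{\lfloor r/2\rfloor}(\hat h)$ for all $y\in B$. Multiplying by $K_s(x-y)$ and integrating gives
\[
\K_s(F+C_1\varepsilon_r)-\K_sf\in\Q_r,
\]
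where $\K_s$ acts on the variable $x$.

By \eqref{second} in dimension one, $\K_s$ changes a fixed univariate monomial by $O(s^{-2})$ on $[-1,1]$. By telescoping, it changes a monomial in $x$ by a sum of $n$ products of univariate polynomials. In each product one factor is $O(s^{-2})$ and the others are bounded. Lemma~\ref{abs} therefore gives $C_2s^{-2}+\K_sf-f\in\Q_r$. So
\[
W_r=\K_s(F+C_1\varepsilon_r)+C_2s^{-2}
\]
has the required degree and certificate.

For large $M$, the function $H=F+M|x|^2$ is a maximum of convex functions on $B$. Hence it is convex, and $\nabla_z^2H\ge\max\{0,\nabla_z^2F\}$. On a segment of $I$ parallel to $z$, the integral of $\nabla^2_zH$ telescopes to the difference of two integrals of $H(x)-H(x-z)$ over segments of length $|z|$. Since $H$ is Lipschitz, it is at most $C|z|^2$. So for a cube $A$ of side $6\rho$ we have $\int_{A\cap I}\nabla_z^2H\,dx\le C|z|^2\rho^{n-1}$. By \eqref{second},
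\[
\int_{A\cap X}(W_r-F)\,dx\le C\varepsilon_r\rho^{n-1}.
\]
Now sum over a covering of $S^\rho$ by at most $\vol(S^\rho)/\rho^n$ such cubes. For the last assertion take $S=X$ and $\rho=1$.
\end{proof}

The next theorem is the main step. On average over the levels, the error on a small set is bounded by a term of order $k^{-3}$ plus a term proportional to its volume.

\begin{theorem}\label{loc}
Assume $\eta_r=O(r^{-3})$, and fix $0<\alpha<1$ and $\varepsilon>0$. For all large $k$ and all $S\in\mathcal F$, with $\delta=k^{-\alpha}$,
\[
\frac1k\sum_{3k/4\le r\le k}\ \int_{X\cap S^\delta}e_r\,dx\le Ck^{\varepsilon}\Big(k^{-3}+k^{-2}\,\frac{\vol(S^\delta)}{\delta}\Big).
\]
\end{theorem}

\begin{proof}
Choose an integer $J$ so large that $\nu=\alpha/J$ satisfies $3\nu\le\varepsilon$ and $\alpha+2\nu<1$. Choose $q\ge2$ with $\nu(2q-1)\ge n+3$. Put $\rho_j=k^{-j\nu}$, so that $\rho_J=\delta$. Put also $V=\vol(S^\delta)/\delta$ and $W=W_{\lfloor k/4\rfloor}$. Integrals below are over $X$.

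\emph{Step 1: an approximate SOS partition of unity.} For $1\le j\le J$ let
\[
s_j=\lceil k^\nu/\rho_j\rceil,\qquad \chi_j=\K_{s_j}\mathbf 1_{S^{2\rho_j}},\qquad\bar\chi_j=\K_{s_j}\mathbf 1_{B\setminus S^{2\rho_j}} .
\]
Both polynomials are SOS. By \eqref{decay}, the following hold on $I$:
\begin{gather*}
0\le1-\chi_j-\bar\chi_j\le Ck^{-n-3},\\
\chi_j\ge\tfrac12\ \text{ on }S^{\rho_j},\qquad\chi_j\le Ck^{-3}\ \text{ outside }S^{3\rho_j}.
\end{gather*}
Let $\Pi_0=1$, $\Pi_j=\chi_1\cdots\chi_j$ and $\psi_j=\Pi_j\bar\chi_{j+1}$. For $0\le j<J$, the degrees of $\psi_j$ and $\Pi_{j+1}$ are at most
\[
\sigma_j:=4qn(s_1+\dots+s_{j+1})\le Ck^{2\nu}/\rho_j=o(k).
\]
Fix $1\le i\le J$. The polynomial
\[
w=1-\Pi_i-\sum_{j<i}\psi_j=\sum_{j<i}\Pi_j(1-\chi_{j+1}-\bar\chi_{j+1})
\]
has degree $o(k)$, and $0\le w\le Ck^{-n-3}$ on $I$. In the tensor Chebyshev basis it has at most $k^n$ coefficients, each of modulus at most $2^n\sup_I|w|$. By Lemma~\ref{abs}, $C_3k^{-3}-wf\in\Q_{\lfloor k/2\rfloor}$ for some constant $C_3$.

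\emph{Step 2: a competitor made from lower levels.} For $k/2\le r\le k$ put
\[
\tilde P=\Pi_iW+\sum_{j<i}\psi_jP_{r-\sigma_j}+C_3k^{-3}.
\]
Then
\[
\tilde P-f=\Pi_i(W-f)+\sum_{j<i}\psi_j(P_{r-\sigma_j}-f)+(C_3k^{-3}-wf).
\]
Strict monotonicity gives $d(r-\sigma_j)+\sigma_j\le d(r)$, and the same for $D$. Also $k/4+\sigma_{i-1}\le r$. So $\tilde P$ is feasible at level $r$, and $\int e_r\le\int(\tilde P-F)+\eta_r$. Since $we_r\ge0$ on $X$, it follows that
\begin{equation}\label{comp}
\int\Pi_ie_r\le\sum_{j<i}\int\psi_j(e_{r-\sigma_j}-e_r)+\int\Pi_i(W-F)+Ck^{-3}.
\end{equation}

\emph{Step 3: summation by parts in the level.} For $0\le j\le J$ let
\[
a_j=\frac12+\frac j{4J},\qquad M_j=\frac1k\sum_{a_jk\le r\le k}\int\Pi_je_r .
\]
Let $\zeta(r)$ equal $0$ for $r\le(a_i-\frac1{8J})k$, equal $1$ for $r\ge a_ik$, and be affine in between. If $b_r\ge0$ and $0\le\sigma\le k/(8J)$ is an integer, then
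\[
\sum_{r\le k}\zeta(r)(b_{r-\sigma}-b_r)\le\sum_{r\le k}\big(\zeta(r+\sigma)-\zeta(r)\big)b_r\le\frac{8J\sigma}k\sum_{a_{i-1}k\le r\le k}b_r .
\]
Multiply \eqref{comp} by $\zeta(r)/k$ and sum over $r\le k$. Apply the last inequality with $b_r=\int\psi_je_r\le\int\Pi_je_r$, and bound $\int\Pi_i(W-F)$ by Lemma~\ref{W}. This gives
\begin{equation}\label{rec}
M_i\le C\sum_{j<i}\frac{\sigma_j}kM_j+Ck^{\nu-2}\,\frac{\vol(S^{3\rho_i})}{\rho_i}+Ck^{-3}.
\end{equation}

\emph{Step 4: induction on the scale.} We claim that $M_j\le Ck^{\nu-2}(\rho_j+V)$ for all $j$. For $j=0$ this follows from Lemma~\ref{W}. If it holds for all $j<i$, then
\begin{equation}\label{ind}
\frac{\sigma_j}kM_j\le Ck^{\nu-2}(k^{2\nu-1}+V)\qquad(j<i).
\end{equation}
Since $k^{2\nu-1}\le\delta\le\rho_i$, the claim for $i$ follows from \eqref{rec} and Lemma~\ref{tube}.

Now use \eqref{rec} once more with $i=J$, this time together with \eqref{ind} and \eqref{doub}. We get $M_J\le Ck^{\nu-2}(k^{2\nu-1}+V)$. Since $\Pi_J\ge2^{-J}$ on $X\cap S^\delta$, the theorem follows.
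\end{proof}

\section{Convergence of the utopia point approximation for \eqref{RV}}\label{s4}

We first show that Definition~\ref{type} covers the setting of \cite{HJLY}.
\begin{framed}
\noindent\textbf{(H2$'$)} The set $\{x\in X:G(x)>0\}$ is dense in $\Omega$.
\end{framed}
The two assumptions of \cite{HJLY} imply (H2$'$), because they make the finitely many closed sets $\{G_j=0\}$ nowhere dense in the interior of $\Omega$. We also consider the Mangasarian--Fromovitz condition.
\begin{framed}
\noindent\textbf{(MF)} For each $x^*\in\Omega$ there is $z\in X$ such that $\nabla_xg_j(x^*,v)\cdot(z-x^*)>0$ whenever $v\in\V$ and $g_j(x^*,v)=0$.
\end{framed}

\begin{lemma}\label{types}
Under {\rm(H2$'$)} the problem has type $(\beta,n)$ for some $\beta\in(0,1]$. Under {\rm(MF)} it has type $(1,n)$.
\end{lemma}

\begin{proof}
Let $\varrho(t)=\max_{x\in\Omega}\dist(x,X\cap\{G\ge t\})$. Under (H2$'$), compactness gives $\varrho(t)\to0$ as $t\downarrow0$. The function $\varrho$ is semialgebraic, so $\varrho(t)=O(t^\beta)$ for some $\beta\in(0,1]$.

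Under (MF), fix $x^*$ and $z$. By compactness of $\V$, there are $c>0$ and a ball $N$ about $x^*$ such that each pair $(j,v)$ satisfies one of two conditions: $g_j(\cdot,v)\ge c$ on $N$, or $\nabla_xg_j(x',v)\cdot(z-x)\ge c$ for all $x,x'\in N$. Hence $G(x+s(z-x))\ge cs$ for $x\in\Omega$ near $x^*$ and small $s\ge0$. A finite covering of $\Omega$ gives $\varrho(t)=O(t)$.

In both cases, given $x^*\in\Omega$, take $x'\in X$ with $G(x')\ge2t$ and $|x'-x^*|\le\varrho(2t)$. The set $X\cap\{x'\}^{t/L}$ has volume at least $ct^n$, and it lies in $S(x^*,t)$ for a suitable $C$.
\end{proof}

Let $E_r=\sum_i(F_i^r-F_i)+\sum_j(G_j-G_j^r)$. All its terms are nonnegative on $X$. The $L_1$ bound alone gives a rate that holds at every level.

\begin{theorem}\label{every}
Suppose the problem has type $(\beta,\theta)$ and $\eta_r\to0$. For all large $r$ and all $x^*\in\Omega$,
\[
\Delta_r(x^*;0)\le C\big(r^{-2}\log^4r+\eta_r\big)^{\beta/(\theta+1)} .
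\]
Here it is only required that all degrees $d$ and $D$ be at least $r$.
\end{theorem}

\begin{proof}
By Lemma~\ref{W}, the mean of $E_r$ over $S(x^*,t)$ is at most $C_4(\varepsilon_r+\eta_r)t^{-\theta}$. Choose $t$ so that this equals $t$. Some $x\in S(x^*,t)$ then has $E_r(x)\le t$. It lies in $\Omega^r(0)$ and satisfies $F_i^r(x)\le F_i(x^*)+Ct^\beta+t$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{main}
Assume {\rm(H1)} and $\eta_r=O(r^{-3})$.
\begin{itemize}
\item[(a)] If the problem has type $(\beta,\theta)$ and $0<\alpha<\alpha^*(\theta)$, then for all large $k$,
\[
\sup_{x^*\in\Omega}\ \min_{3k/4\le r\le k}\Delta_r(x^*;0)\le Ck^{-\beta\alpha}.
\]
\item[(b)] With no further assumption, if $0<\alpha<\alpha^*(n)$, then for all large $k$,
\[
\sup_{x^*\in\Omega}\ \min_{3k/4\le r\le k}\Delta_r(x^*;k^{-\alpha})\le k^{-\alpha}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
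Let $\alpha<\alpha^*(\theta)$ and $\delta=k^{-\alpha}$. Suppose $S\in\mathcal F$ satisfies $\vol(S^\delta)\ge c\delta^\theta$. Add the estimates of Theorem~\ref{loc} for the $l+m$ functions, divide by $\vol(X\cap S^\delta)$, and use \eqref{doub}. We find $r\in[3k/4,k]$ and $x\in X\cap S^\delta$ with
\begin{equation}\label{pt}
E_r(x)\le Ck^\varepsilon\big(k^{-3+\alpha\theta}+k^{-2+\alpha}\big)\le\delta .
\end{equation}
The second inequality holds for large $k$ if we take $\varepsilon<\min\{3-\alpha(\theta+1),\,2-2\alpha\}$.

(a) Take $S=S(x^*,t)$ with $t=(L+1)\delta$. The point in \eqref{pt} satisfies $G_j^r(x)\ge t-L\delta-\delta=0$ and $F_i^r(x)\le F_i(x^*)+Ct^\beta+t$.

(b) Choose $\alpha'\in(\alpha,\alpha^*(n))$. Apply \eqref{pt} with $\alpha'$ in place of $\alpha$, with $S=\{x^*\}$ and with $\theta=n$. Then $G_j^r(x)\ge-(L+1)k^{-\alpha'}$ and $F_i^r(x)\le F_i(x^*)+(L+1)k^{-\alpha'}$. For large $k$ we have $(L+1)k^{-\alpha'}\le k^{-\alpha}$.
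\end{proof}

\begin{corollary}\label{cor}
In case {\rm(a)} let $\tau=0$. In case {\rm(b)} let $\tau=k^{-\alpha}$ and $\beta=1$. Let $x_k$ be a point at which the minimum of $\Gamma_{\lambda,p}(F^r(x))$ over $r_0\le r\le k$ and $x\in\Omega^r(\tau)$ is attained. For large $k$ such a point exists, $G(x_k)\ge-\tau$, and the following hold.
\begin{itemize}
\item[(i)] $\Gamma_{\lambda,p}(F(x_k))\le\Gamma^*_{\lambda,p}+Ck^{-\beta\alpha}$, with $C$ independent of $\lambda$ and $p$.
\item[(ii)] For $p<\infty$, every cluster point of $(x_k)$ is a properly robust Pareto solution.
\item[(iii)] Let $y$ be the value of a robust Pareto solution, and take $\lambda_i$ proportional to $1/(y_i-y_i^U)$. Then $F_i(x_k)\le y_i+C(k^{-\beta\alpha}+1/p)$ for all $i$, with $C$ independent of $y$ and $p$.
\end{itemize}
\end{corollary}

\begin{proof}
For small $\tau$ we have $F^r\ge F\ge y^U$ on $\Omega^r(\tau)$. On $\{y\ge y^U\}$ the function $\Gamma_{\lambda,p}$ is monotone, and it is $1$-Lipschitz for the maximum norm. So Theorem~\ref{main} with $x^*\in\mathcal S(\lambda,p)$ gives (i). By continuity, cluster points lie in $\mathcal S(\lambda,p)$, which gives (ii).

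For (iii), part (i) yields
\[
\lambda_i(F_i(x_k)-y_i^U)\le\Gamma_{\lambda,p}(y)+Ck^{-\beta\alpha}=l^{1/p}\lambda_i(y_i-y_i^U)+Ck^{-\beta\alpha}.
\]
The vectors $y-y^U$ lie in a compact subset of the open orthant, so the $\lambda_i$ are bounded below. Finally, $l^{1/p}=1+O(1/p)$.
\end{proof}

\begin{remark}
The same argument, applied to Theorem~\ref{every}, shows that the minimizers approach $\mathcal S(\lambda,p)$ however the degrees tend to infinity. This contains the iterated limit of \cite{HJLY}. That paper assumes $\{G\ge0\}\subseteq X$. In this case convexity of $X$ is not needed in Theorems~\ref{every} and~\ref{main}(a), or in the first assertion of Lemma~\ref{types}, because the neighbourhoods whose volume is bounded below lie inside $\Omega$.
\end{remark}

\begin{remark}
The tolerance in Theorem~\ref{main}(b) cannot be omitted. For $G(x)=-|x|$ on $X=[-1,1]$ we have $\Omega=\{0\}$. Every polynomial minorant of $G$ is negative on $X$, so $\Omega^r(0)$ is empty for all $r$.
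\end{remark}

\section{Sharpness of the scheme's exponent and examples}\label{s5}

\begin{theorem}\label{sharp}
Let $0<\beta\le1$, $\theta\ge1$ and $\alpha>\alpha^*(\theta)$. There is a problem of type $(\beta,\theta)$ with two objectives, and a point $x^*\in\Omega$, with the following property. Suppose all functions are approximated with the same large degree $d=d(r)$, with $D(r)\ge d+2$ and $\eta_r=0$. Then the programs \eqref{SDP} have unique optimal solutions, and
\[
\Delta_r(x^*;0)\ge cd^{-\beta\alpha},\qquad\min_{\Omega^r(0)}\Gamma_{\lambda,p}(F^r)-\Gamma_{\lambda,p}^*\ge c_{\lambda,p}\,d^{-\beta\alpha}
\]
for all $\lambda$ and all $p<\infty$.
\end{theorem}

Taking $d(r)=r$ or $d(r)=2r$ shows that the exponent in Theorem~\ref{main}(a) is optimal.

To prove the theorem we solve \eqref{SDP} for two radial functions. The link between one-sided approximation and quadrature goes back to Markov and Stieltjes; see \cite{BD}. Quasi-orthogonal Jacobi polynomials were used in this way for step functions in \cite{BMQ}. The focusing of the error at the centre of a ball is analogous to the Pinsky phenomenon for Fourier expansions \cite{Pi}.

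Throughout this section $n\ge6$ and $n\equiv2\pmod4$. We take $X=\{1-|x|^2\ge0\}$, and $\U=\V=\{-1,1\}$ described by $\pm(1-u^2)\ge0$. Put
\[
z=1-2|x|^2,\qquad\vartheta_j=2\pi j/5,\qquad z_j=\cos\vartheta_j\qquad(j=1,2).
\]

\begin{lemma}\label{radial}
For large $d$ and $D\ge d+2$, the program \eqref{SDP} for $f=u(z-z_j)$ has a unique optimal solution $P_j$. Put $e_j=P_j-|z-z_j|$. There are $c>0$ and $\rho_0\in(0,\frac12]$, independent of $d$ and $D$, such that
\begin{itemize}
\item[(a)] $P_j\ge c/d$ on $X$;
\item[(b)] $e_1+e_2\ge cd^{-3}(|x|+1/d)^{3-n}$ for $|x|\le\rho_0$;
\item[(c)] $e_1+e_2\ge cd^{\,n-4}$ at $x=0$.
\end{itemize}
\end{lemma}

We need four classical facts on the Jacobi polynomials $\mathsf P_\mu=\mathsf P_\mu^{(A,A')}$ with $A,A'\ge0$:
\begin{gather}
\sqrt\mu\,\mathsf P_\mu(\cos\vartheta)=w(\vartheta)\Big[\cos\Big(\big(\mu+\tfrac{A+A'+1}2\big)\vartheta-\tfrac{(2A+1)\pi}4\Big)+O\big(\tfrac1{\mu\sin\vartheta}\big)\Big],\label{J1}\\
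\mu^{-A}\mathsf P_\mu(\cos(s/\mu))\to(s/2)^{-A}J_A(s),\label{J2}\\
\big(\mu+\tfrac{A+A'}2\big)(1-z)\,\mathsf P_{\mu-1}^{(A+1,A')}=(\mu+A)\mathsf P_{\mu-1}-\mu\mathsf P_\mu,\label{J3}\\
\int_{-1}^1\mathsf P_\mu\,(1-z)^{A-1}(1+z)^{A'}dz=2^{A+A'}\mathrm B(A,A'+\mu+1)\quad(A>0).\label{J4}
\end{gather}
Here $w(\vartheta)=\pi^{-1/2}(\sin\frac\vartheta2)^{-A-1/2}(\cos\frac\vartheta2)^{-A'-1/2}$, $J_A$ is the Bessel function and $\mathrm B$ is the beta function. Formula \eqref{J1} holds for $1/\mu\le\vartheta\le\pi-1/\mu$, and \eqref{J2} holds locally uniformly. The first three are Theorem 8.21.13, Theorem 8.1.1 and (4.5.4) of \cite{Sz}. The fourth follows from Rodrigues' formula by $\mu$ integrations by parts.

\begin{proof}[Proof of Lemma~\ref{radial}]
Let $N=\lfloor d/2\rfloor$, $\gamma=n/2-1$ and $M=N+\gamma+2$. It suffices to let $N\to\infty$ within a fixed residue class modulo $10$. In Steps 1--4 we fix $j$ and put $\xi=z-z_j$.

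\emph{Step 1: a family of node polynomials.} Let $\iota=0$ if $jM\equiv0,\pm1\pmod5$, and $\iota=1$ otherwise. Define $\iota'\in\{0,1\}$ and the integer $\mu$ by $2\mu+\iota+\iota'=N+2$. With $(A,A')=(\gamma+\iota,\iota')$ and $|t|<1$, put
\[
q_t=\sqrt\mu\,(\mathsf P_\mu+t\mathsf P_{\mu-1}),\qquad\omega_t=(1-z)^\iota(1+z)^{\iota'}q_t^2 .
\]
At $\pm1$ and at the zeros of $\mathsf P_{\mu-1}$, the polynomial $q_t$ has the sign of $\mathsf P_\mu$. By interlacing, it has $\mu$ simple zeros in $(-1,1)$. So $\omega_t$ has degree $N+2$, has only real zeros, and is nonnegative on $[-1,1]$.

By \eqref{J1}, locally uniformly for $\vartheta\in(0,\pi)$,
\[
q_t(\cos\vartheta)=w(\vartheta)\operatorname{Re}\big[e^{\ii\Psi(\vartheta)}(e^{\ii\vartheta/2}+te^{-\ii\vartheta/2})\big]+O(1/N),
\]
where $\Psi(\vartheta)=M\vartheta/2-(n-1)\pi/4-\iota\pi/2$. By the choice of $\iota$, the number $-\Psi(\vartheta_j)$ is congruent modulo $\pi$ to one of $\frac\pi{20},\frac{3\pi}{20},\frac{5\pi}{20},\frac{7\pi}{20},\frac{9\pi}{20}$. The function
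\[
\phi(t)=\arg(e^{\ii\vartheta_j/2}+te^{-\ii\vartheta_j/2})=\arctan\Big(\frac{1-t}{1+t}\tan\frac{\vartheta_j}2\Big)
\]
maps $(-1,1)$ bijectively onto $(0,\pi/2)$. So there is a unique $t_j^*\in(-1,1)$, independent of $N$ in its class, with $\Psi(\vartheta_j)+\phi(t_j^*)\in\pi\mathbb Z$.

\emph{Step 2: choice of $t$.} Put $h=2\sin\vartheta_j/M$. Suppose that $t\to\bar t\in(-1,1)$ as $N\to\infty$, and let $\sigma=\phi(\bar t)-\phi(t_j^*)$. Then $|\sigma|<\pi/2$. By Step 1, $\omega_t(z_j)$ stays between two positive constants, and
\begin{equation}\label{lim}
\omega_t(z_j+h\zeta)/\omega_t(z_j)\to\cos^2(\zeta-\sigma)/\cos^2\sigma
\end{equation}
for real $\zeta$. The polynomials $\omega_t$ are uniformly bounded on a fixed interval about $z_j$. By Bernstein's bound for the growth of a polynomial off an interval, the left side of \eqref{lim} is $O(e^{C|\zeta|})$ on $\mathbb C$. By Vitali's theorem, \eqref{lim} holds locally uniformly on $\mathbb C$.

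In particular, $q_t$ has at least two zeros within $O(h)$ of $z_j$ on each side. All zeros of $\omega_t$ are real, so factoring $\omega_t$ gives, for real $s$,
\[
\Theta_t(s):=\frac{\omega_t(z_j)}{\omega_t(z_j+\ii hs)},\qquad|\Theta_t(s)|\le(1+cs^2)^{-4}.
\]
Dominated convergence and a shift of the contour now give
\[
\int_\R\ii s\,\Theta_t(s)\,ds\to\cos^2\sigma\int_\R\frac{\ii s\,ds}{\cosh^2(s+\ii\sigma)}=2\sigma\cos^2\sigma .
\]
The left side is real and continuous in $t$ near $t_j^*$, and the limit changes sign at $\bar t=t_j^*$. Hence we can choose $t=t(N)\to t_j^*$ for which the left side is zero. From now on we drop the subscript $t$. We have
\begin{equation}\label{mom}
\int_\R\frac{y\,dy}{\omega(z_j+\ii y)}=0,\qquad\Theta(s)\to\frac1{\cosh^2s}.
\end{equation}

\emph{Step 3: the majorant.} For real $z$ define
\[
R(z)=\frac1\pi\int_\R\frac{-\ii y\,dy}{\omega(z_j+\ii y)(\xi-\ii y)},\qquad P=|\xi|+\omega R .
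\]
The function $R$ is real, and it is analytic for $\xi\ne0$. Since $\pi|\xi|=\lim_{Y\to\infty}\int_{-Y}^Y\xi(\xi-\ii y)^{-1}dy$,
\[
P(z)=\lim_{Y\to\infty}\frac1\pi\int_{-Y}^Y\Big(1-\frac{\ii y}{\omega(z_j+\ii y)}\cdot\frac{\omega(z)-\omega(z_j+\ii y)}{z-(z_j+\ii y)}\Big)dy .
\]
This is a pointwise limit of polynomials of degree at most $N+1$. By \eqref{mom}, their coefficients of $z^{N+1}$ tend to zero. So $P$ is a polynomial of degree at most $N$.

Using \eqref{mom} again,
\begin{equation}\label{far}
R(z)=\frac{h^3}{\pi\xi^2\omega(z_j)}\int_\R s^2\Theta(s)\frac{\xi}{\xi-\ii hs}\,ds\ge cN^{-3}\qquad(0.1\le|\xi|\le2),
\end{equation}
because the integral tends to $\int s^2\cosh^{-2}s\,ds$ uniformly in this range.

Next, $R$ has no zero with $\xi\ne0$. Otherwise the zeros of $P-\xi$ in $\{\xi>0\}$ and those of $P+\xi$ in $\{\xi<0\}$ would number at least $N+3$, with multiplicity. By Rolle's theorem $P''$ would have $N-1$ zeros, so $P$ would be affine. This is impossible, since both $P-\xi$ and $P+\xi$ have a double zero. By \eqref{far}, $R>0$ on both sides of $z_j$. Hence $P\ge|\xi|$ on $[-1,1]$.

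Suppose that $NP(z)\to0$ along a subsequence, for some points $z=z(N)\in[-1,1]$. Then $\zeta=\xi/h\to0$, and so
\[
\frac{\omega(z)R(z)}h=\frac{\omega(z)}{\pi\,\omega(z_j)}\int_\R\Theta(s)\frac{-\ii s}{\zeta-\ii s}\,ds\to\frac2\pi .
\]
This is a contradiction. Hence $P\ge c/N$ on $[-1,1]$.

\emph{Step 4: $P$ is the unique solution of \eqref{SDP}.} With $z=1-2\rho^2$, the polynomials $P\mp\xi$ are even in $\rho$ and nonnegative for $|\rho|\le1$. Symmetrize their Markov--Luk\'acs representations in $\rho$, and substitute $\rho^2=|x|^2$. This shows $P\mp\xi\in\Q_{2N}(1-|x|^2)$. Feasibility follows from the identity
\[
P-u\xi=\Big(\frac{1+u}2\Big)^2(P-\xi)+\Big(\frac{1-u}2\Big)^2(P+\xi)+(1-u^2)\frac P2 ,
\]
because $P$ is a difference of two SOS polynomials in $x$ of degree at most $2N$.

The image of Lebesgue measure on $X$ under $z$ is a multiple of $(1-z)^\gamma dz$. Consider the interpolatory quadrature rule for this weight whose nodes are the distinct zeros of $\omega$. It is exact in degree $N$, because $q$ is orthogonal to all polynomials of degree at most $\mu-2$ for the weight $(1-z)^A(1+z)^{A'}$.

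All weights of the rule are positive. For an interior node $z'$, apply the rule to $\omega/(z-z')^2$. If $1$ is a node, its weight is a positive multiple of $\int_{-1}^1 q\,(1-z)^{A-1}(1+z)^{A'}dz$. By \eqref{J4} this has the sign of $\frac{\mu+A'}{\mu+A+A'}+t$, which is positive for large $N$. The node $-1$ is treated in the same way after the substitution $z\mapsto-z$.

Let $Q$ be feasible. Then $Q\ge|\xi|$ on $X$, and the average of $Q$ over rotations is a polynomial of degree at most $N$ in $z$. Since $P=|\xi|$ at the nodes, the rule gives $\int_XQ\ge\int_XP$. If equality holds, then $Q=|\xi|$ on the sphere that corresponds to each node. On the interior spheres the gradients agree as well. So $Q-P$ is divisible by $(1+z)^{\iota'}q(z)^2$, whose degree in $x$ is at least $2N+2>d$. Hence $Q=P$. This proves uniqueness and (a).

\emph{Step 5: the error near the centre.} Write $q_j,\omega_j$ for the polynomials that belong to $j$. By \eqref{far}, $e_j\ge cN^{-3}\omega_j$ for $\frac12\le z\le1$. At least one $j$ has $\iota=0$, and then $\omega_j(1)\ge cN^{n-1}$ by \eqref{J2}. This proves (c).

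For (b), we claim that
\begin{equation}\label{Y}
\omega_1+\omega_2\ge c\big(Y_0^2+(1-z)^2Y_1^2\big)\qquad(\tfrac12\le z\le1).
\end{equation}
Here each $Y_\iota$ has the form $\sqrt\mu\,(\mathsf P_\mu+t\mathsf P_{\mu-1})$ with $A=\gamma+\iota$, $A'\in\{0,1\}$, $\mu=N/2+O(1)$ and $|t|\le1-c$.

If $5\nmid M$, the two indices $j$ have different values of $\iota$, and \eqref{Y} is immediate. If $5\mid M$, both have $\iota=0$, the same $\mu$ and $\iota'$, and $(1-t_j^*)/(1+t_j^*)=\cot(\vartheta_j/2)$. Thus $t_1^*\ne t_2^*$, and so $q_1^2+q_2^2\ge c\mu(\mathsf P_\mu^2+\mathsf P_{\mu-1}^2)$. Then \eqref{Y}, with $t=0$, follows from \eqref{J3}.

Write $z=\cos\vartheta$, so that $|x|=\sin(\vartheta/2)$. For $\Lambda/N\le\vartheta\le\vartheta_0$, formula \eqref{J1} gives
\[
Y_\iota=w_\iota(\vartheta)\Big[(1+t)\cos\Big(\frac{N\vartheta}2-\frac{(n-1)\pi}4-\frac{\iota\pi}2\Big)+O\Big(\vartheta_0+\frac1\Lambda\Big)\Big],
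\]
with $w_\iota^2\ge c\vartheta^{1-n-2\iota}$. The squares of the two cosines add up to $1$. So if $\Lambda$ is large and $\vartheta_0$ is small, the right side of \eqref{Y} is at least $c\vartheta^{3-n}$.

For $\vartheta=2s/N\le\Lambda/N$, formula \eqref{J2} bounds the right side of \eqref{Y} below by
\[
cN^{n-3}\big[(s^{-\gamma}J_\gamma(s))^2+(s^{1-\gamma}J_{\gamma+1}(s))^2+o(1)\big].
\]
This is at least $c'N^{n-3}$. Indeed, $s^{-\gamma}J_\gamma(s)$ is nonzero at $s=0$, and $J_\gamma$ and $J_{\gamma+1}$ have no common positive zero. This proves (b).
\end{proof}

Adding a fixed polynomial in $x$ to $f$ shifts the solution of \eqref{SDP} by that polynomial. Functions without uncertainty are reproduced exactly. So Lemma~\ref{radial} determines the scheme in the three examples below, where the degrees are as in Theorem~\ref{sharp}. In each example $F\ge0$ on $\Omega$, and $F(x^*)=0$ for some $x^*\in\Omega$.

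\begin{example}\label{ex1}
For positive integers $a$ and $b=\lceil a\beta\rceil$, let
\[
f_1=f_2=|x|^{2b},\qquad g_j=|x|^{2a}-(v-1)(z-z_j)\quad(j=1,2),\qquad x^*=0 .
\]
For $|x|\le\frac12$ we have $G_j=|x|^{2a}$ and $G_j^r=|x|^{2a}-e_j$. The shells $\{t\le|x|^{2a}\le2t\}$ show that the problem has type $(\beta,\theta)$ whenever $n\le2a\theta$. By Lemma~\ref{radial}(b), a point of $\Omega^r(0)$ with $|x|\le\rho_0$ satisfies $(|x|+1/d)^{2a+n-3}\ge cd^{-3}$. Hence
\[
\Delta_r(x^*;0)\ge cd^{-6b/(2a+n-3)} .
\]
\end{example}

\begin{example}\label{ex2}
Let $n=6$, let $a$ be odd, and let $b=\lceil(a+1)\beta\rceil$. Take
\[
f_1=f_2=x_1^b,\qquad g_1=x_1^a-v(z-z_1),
\]
and let $x^*$ be a point with $x_1=0$ and $z=z_1$. For small $t$ put $s=2t^{\beta/b}$. The set $\{s\le x_1\le2s,\ |z-z_1|\le s^a/2\}$ has volume at least $cs^{a+1}\ge ct$. On it, $G\ge t$ and $F_i\le4^bt^\beta$. So the problem has type $(\beta,\theta)$ for every $\theta\ge1$. By Lemma~\ref{radial}(a), $x_1^a\ge P_1\ge c/d$ on $\Omega^r(0)$. Hence $\Delta_r(x^*;0)\ge cd^{-b/a}$.
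\end{example}

\begin{proof}[Proof of Theorem~\ref{sharp}]
If $\theta\ge2$, use Example~\ref{ex1} with $n\equiv2\pmod 4$ and $2a\theta-4<n\le2a\theta$. Its exponent tends to $3\beta/(\theta+1)$ as $a\to\infty$. If $\theta<2$, use Example~\ref{ex2}, whose exponent tends to $\beta$. In both cases the exponent is less than $\beta\alpha$ for large $a$.

For $p<\infty$, the convex function $\Gamma_{\lambda,p}$ has positive partial derivatives at $0=F(x^*)$. So $\Gamma_{\lambda,p}(y)\ge\Gamma^*_{\lambda,p}+c_{\lambda,p}\max_iy_i$ for $y\ge0$. This gives the second inequality.
\end{proof}

The last example shows that the loss with the dimension already occurs for convex problems with regular constraints.

\begin{example}\label{ex3}
Let $f_j=x_1+\dots+x_n+(u-1)(z-z_j)$ for $j=1,2$. Take the constraints $x_1,\dots,x_n\ge0$ and $1-|x|^2\ge0$, and let $x^*=0$. This problem is convex, and it satisfies (MF) and the assumptions of \cite{HJLY}. On $\Omega^r(0)=\Omega$ we have $F_1^r+F_2^r\ge2|x|+e_1+e_2$. Apply Lemma~\ref{radial}(b) when $|x|\le d^{-3/(n-2)}$, and use the term $2|x|$ otherwise. This gives
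\[
\Delta_r(x^*;0)\ge cd^{-3/(n-2)} .
\]
By Lemma~\ref{radial}(c), $F_1^r+F_2^r$ tends to infinity at the only Pareto solution.
\end{example}

\section{Conclusion}\label{s6}

Over all problems of type $(\beta,\theta)$, the utopia point scheme with the best level retained has worst-case convergence exponent exactly $\beta\min\{1,3/(\theta+1)\}$. The upper bound is uniform over the Pareto front, and it applies under assumptions weaker than those of \cite{HJLY}.

For $\theta>2$ the matching examples have growing dimension. In a fixed dimension $n\ge6$ with $n\equiv2\pmod4$, under (MF), Theorem~\ref{main} and Example~\ref{ex3} place the exponent between $3/(n+1)$ and $3/(n-2)$. We have not determined its exact value. We also leave open whether the endpoint $\alpha=\alpha^*(\theta)$ is attained, and whether the rate of Theorem~\ref{main} holds at every level.

\end{document}
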